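# DOUBLE DECOMPOSITION OF LINEAR PROGRAMMES

Claude

*Autonomous unpublished manuscript*

## — A SHORT PROOF OF CONVERGENCE WHEN NEITHER A COLUMN NOR A DIRECTION IS NEGLECTED —

**Résumé.** — *Le théorème de convergence de Kronsjö est déduit d'une identité et du principe des tiroirs, pour des itérations parallèles ou successives et des erreurs tendant vers zéro. Deux conditions absentes de l'énoncé original sont explicitées : aucune colonne et aucune direction ne doit être indéfiniment négligée. Si l'on omet l'une ou l'autre, l'énoncé est faux. Sous ces conditions, toute précision positive est atteinte en un nombre fini d'itérations ; l'optimum exact peut ne jamais l'être.*

This note gives a short proof of the main theorem of T. O. M. Kronsjö (¹), which states that his generalization of D. Pigot's double decomposition (²) converges to an optimal primal and dual solution. Both alternatives of that theorem are treated. The iterations may be simultaneous or sequential, messages may be delayed, and the problems may be solved inexactly, with subproblem errors tending to zero.

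The proof rests on two observations:

i) that the best gains which the common subproblem can offer the two masters add up to the gap between their values;

ii) that the gains of the columns actually sent must tend to zero, by the pigeonhole principle.

The printed claims need correction in two respects. First, the theorem needs two provisos which it does not spell out. A master must not go on overlooking a column it has received, and the accuracy requirement must, infinitely often, bind both directions at once. If either proviso is omitted the statement is false (Appendix, examples 2 and 3). Both hold when the method is run as in the numerical example of the original paper.

Secondly, the introduction of that paper announces convergence in finitely many iterations. Under the provisos this holds for every positive stopping tolerance. For tolerance zero it is false, even with exact solutions (example 1), but a rounding step restores it (section 4).

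Observation i) is Kronsjö's identity 3-(18), and it is proved again below. He goes on to discuss the cases in which each master can be improved, using lexicographic pivoting and the finiteness of the iterations in a single direction. He then passes from strict improvement to an optimal final value. That passage needs an argument, since the columns of each master contain multipliers of the other and need not come from a finite set. Observation ii) replaces the case discussion and supplies the missing step. It needs neither strict improvement nor a treatment of degeneracy, and no limit point has to be examined.

The idea behind ii) is the classical cutting-plane argument of Cheney and Goldstein and of Kelley (³). The closest two-sided schemes known to me are Oettli's symmetric decomposition (⁴) and, for games, the methods of Zinkevich, Bowling and Burch and of Adam, Horčík, Kasl and Kroupa (⁵). Inexact solutions in a single direction were treated by Flippo and Rinnooy Kan (⁶). Cross decomposition and the method of Cox (⁷) address the same structure by other algorithms.

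> (¹) T. O. M. KRONSJÖ, Centralization and decentralization of decision making, *Revue française d'informatique et de recherche opérationnelle* 2, no. R2 (1968), pp. 73-113, theorem of section 3. The numerical example is by A. C. McKay.
>
> (²) D. PIGOT, Double décomposition d'un programme linéaire, *Actes de la 3e Conférence Internationale de Recherche Opérationnelle*, Dunod, 1964, pp. 72-78.
>
> (³) E. W. CHENEY and A. A. GOLDSTEIN, *Numerische Mathematik* 1 (1959), pp. 253-268; J. E. KELLEY, *Journal of the SIAM* 8 (1960), pp. 703-712.
>
> (⁴) W. OETTLI, Eine allgemeine, symmetrische Formulierung des Dekompositionsprinzips für duale Paare nichtlinearer Minmax- und Maxmin-Probleme, *Zeitschrift für Operations Research* 18 (1974), pp. 1-18.
>
> (⁵) M. ZINKEVICH, M. BOWLING and N. BURCH, A new algorithm for generating equilibria in massive zero-sum games, *AAAI* 2007, pp. 788-793; L. ADAM, R. HORČÍK, T. KASL and T. KROUPA, Double oracle algorithm for computing equilibria in continuous games, arXiv:2009.12185.
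>
> (⁶) O. E. FLIPPO and A. H. G. RINNOOY KAN, Decomposition in general mathematical programming, *Mathematical Programming* 60 (1993), pp. 361-382.
>
> (⁷) T. J. VAN ROY, *Mathematical Programming* 25 (1983), pp. 46-63; K. HOLMBERG, *ibid.* 47 (1990), pp. 269-296; B. A. COX, arXiv:2003.01562.

## 0. THE PROBLEM

The programme to be solved is

$$\text{(1)}\qquad \operatorname{Min}\{Ax+By+Cz \mid Hx+Ky+Lz\ge P,\ \ Dy+Mz\ge Q,\ \ Nz\ge R\},$$

together with its dual, whose variables are the row vectors $s,u,v$. The variables of every programme written out in this note are nonnegative, and maxima of vectors are taken componentwise. Only the duality theorem and elementary facts about bases and polyhedra are presupposed. Sections 1 and 2 restate Kronsjö's construction.

## 1. REDUCTION TO A PROGRAMME WITH BOUNDS

Add an artificial variable to every constraint of 0-(1) and minimize their sum. This programme has the same block pattern and a finite optimum, which is zero exactly when 0-(1) is feasible. The same device tests the dual. By the duality theorem, if just one of the two is feasible it is unbounded, and if both are feasible both have optimal solutions. Any linear programme is therefore settled by solving two or three programmes with finite optima.

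For such a programme, take nonnegative vectors of bounds $\bar x,\bar y,\bar z,\bar s,\bar u,\bar v$ and form the *extended problem*

$$\text{(1)}\qquad \begin{aligned}\operatorname{Min}\{&\bar sa+\bar ub+\bar vc+Ax+By+Cz \mid a+Hx+Ky+Lz\ge P,\\ &b+Dy+Mz\ge Q,\ \ c+Nz\ge R,\ \ x\le\bar x,\ y\le\bar y,\ z\le\bar z\}\end{aligned}$$

with dual

$$\text{(2)}\qquad \begin{aligned}\operatorname{Max}\{&sP+uQ+vR-p\bar x-q\bar y-r\bar z \mid sH-p\le A,\ \ sK+uD-q\le B,\\ &sL+uM+vN-r\le C,\ \ s\le\bar s,\ u\le\bar u,\ v\le\bar v\}.\end{aligned}$$

Both are feasible, so they have a common optimal value $f^0$.

Suppose, with Kronsjö, that the bounds strictly exceed some optimal primal and dual pair of the original programme. With $a,b,c,p,q,r$ zero, this pair is feasible in (1) and (2) with equal values, and hence optimal. Complementary slackness with this pair forces $a,b,c,p,q,r$ to vanish in all optimal solutions. Solving (1) and (2) therefore solves the original programme.

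What follows concerns (1) and (2), with any nonnegative bounds.

## 2. THE TWO MASTERS AND THE COMMON SUBPROBLEM

A *primal column* is a nonnegative $(b,c,y,z)$ satisfying those constraints of 1-(1) which contain neither $a$ nor $x$. A *dual column* is a nonnegative $(s,u,p,q)$ satisfying those constraints of 1-(2) which contain neither $v$ nor $r$. The columns received so far define the *primal master*

$$\text{(1)}\qquad \begin{aligned}\operatorname{Min}\Big\{&\bar sa+Ax+\sum_i(\bar ub^i+\bar vc^i+By^i+Cz^i)t_i\ \Big|\\ &a+Hx+\sum_i(Ky^i+Lz^i)t_i\ge P,\ \ -x\ge-\bar x,\ \ \sum_i t_i=1\Big\}\end{aligned}$$

and the *dual master*

$$\text{(2)}\qquad \begin{aligned}\operatorname{Max}\Big\{&\sum_j(s^jP+u^jQ-p^j\bar x-q^j\bar y)t_j+vR-r\bar z\ \Big|\\ &v\le\bar v,\ \ \sum_j(s^jL+u^jM)t_j+vN-r\le C,\ \ \sum_j t_j=1\Big\}.\end{aligned}$$

A master *reports* the value and simplex multipliers of a feasible basis at which only $t$ variables may be candidates for entry. The basis need not be optimal. The reports are written $f,s,p,w$ for (1) and $h,c,z,m$ for (2). They satisfy

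$$\text{(3)}\qquad\begin{aligned}&0\le s\le\bar s,&&p=\max(sH-A,0),&&f=sP-p\bar x+w,\\ &0\le z\le\bar z,&&c=\max(R-Nz,0),&&h=\bar vc+Cz+m.\end{aligned}$$

Indeed, since $a$, $x$ and the slacks are not candidates, $0\le s\le\bar s$ and $p\ge\max(sH-A,0)$. Equality holds for $p$ because each component of $x$, or else the slack of its bound, is basic. The value of a basis is the product of its multipliers with the right-hand side. The second line is obtained in the same way.

The $n$th *call* of the *common subproblem* uses the latest reports received, marked with the index $n$. It concerns the mutually dual programmes

$$\text{(4)}\qquad \operatorname{Min}\{\bar ub+(B-s_nK)y\mid b+Dy\ge Q-Mz_n,\ y\le\bar y\},$$

$$\text{(5)}\qquad \operatorname{Max}\{u(Q-Mz_n)-q\bar y\mid uD-q\le B-s_nK,\ u\le\bar u\}.$$

Both are feasible; let $\lambda_n$ be their common value. If $D$ is block diagonal they split into several subproblems, which makes no difference below.

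By (3), feasible solutions of (4) and (5) give columns $(b,c_n,y,z_n)$ and $(s_n,u,p_n,q)$. The *gain* at call $n$ of any primal or dual column, new or old, is

$$\text{(6)}\qquad\begin{aligned}G_n(b,c,y,z)&=w_n+s_n(Ky+Lz)-(\bar ub+\bar vc+By+Cz),\\ G'_n(s,u,p,q)&=(sP+uQ-p\bar x-q\bar y)-(sL+uM)z_n-m_n.\end{aligned}$$

Thus a column is a candidate for the reported basis exactly when its gain is positive.

The process is as follows.

**0. Initiation.** Choose $s,z$ within their bounds and $p,c$ as in (3). Give each master a first column from the common subproblem. Calls are numbered from the time when both masters have reported.

**1. Common subproblem.** Find a feasible solution of (4), of (5), or of both. Send each resulting column to its master if its gain is positive.

**2 and 3. Primal and dual master.** Take in the columns received and report a solution no worse than the preceding one.

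**4. Final solution.** Steps 1 to 3 are repeated, in parallel or in some order, until $f-h\le\varepsilon$, where $\varepsilon\ge0$ is given. The columns of each master are then averaged with its weights $t$.

At every stage these averages, with the masters' own variables, are feasible solutions of 1-(1) and 1-(2) with values $f$ and $h$. They will be called the *achieved solutions*. Consequently

$$\text{(7)}\qquad h_1\le h_2\le\dots\le f^0\le\dots\le f_2\le f_1 .$$

## 3. CONVERGENCE OF THE PROCESS

Let $\alpha_n^*,\beta_n^*$ be the best gains obtainable from 2-(4) and 2-(5). These are Kronsjö's $\mathrm df'''$ and $\mathrm dh'''$. Let $\alpha_n,\beta_n$ be the gains of the columns actually sent at call $n$, taken as zero where nothing is sent.

Let $\delta_n\ge0$ be the inoptimality permitted at call $n$. The call *serves* the primal direction if $\alpha_n\ge\alpha_n^*-\delta_n$, and the dual direction if $\beta_n\ge\beta_n^*-\delta_n$. A direction whose best gain is at most $\delta_n$ is thus served by doing nothing.

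**Theorem.** *Suppose that $\delta_n\to0$ and that*

(M) *no column which has been sent has a positive gain at infinitely many calls.*

*Suppose further that either*

(I) *infinitely many calls serve both directions, if the process does not stop;*

*or*

(II) *the masters work one at a time, the report of the resting master being unchanged, and*

*a) each call serves the working direction by sending a column formed from a basic feasible or an optimal subproblem solution;*

*b) each call at which the working direction is changed serves both directions.*

*Then the process either stops with $\varepsilon$-optimal primal and dual solutions, or $f_n$ and $h_n$ both tend to $f^0$. If $\varepsilon>0$, it stops after finitely many calls.*

**Proof.** By 2-(7) it suffices to show that $f_n-h_n\to0$ in a run which does not stop.

THE BEST GAINS ADD UP TO THE GAP.

From 2-(4), 2-(5) and 2-(6),

$$\alpha_n^*=w_n-\bar vc_n-Cz_n+s_nLz_n-\lambda_n,\qquad \beta_n^*=s_nP-p_n\bar x-m_n-s_nLz_n+\lambda_n .$$

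Adding and using 2-(3) gives

$$\text{(1)}\qquad \alpha_n^*+\beta_n^*=f_n-h_n .$$

THE GAINS SENT TEND TO ZERO.

Suppose that $\alpha_n\ge\eta>0$ at infinitely many calls. The multipliers $(s_n,w_n)$ are bounded, by 2-(3) and 2-(7), and $Ky+Lz$ is bounded over all columns. Hence infinitely many of these calls have multipliers so close together that, for any two of them and every column,

$$|G_n-G_i|=|w_n-w_i+(s_n-s_i)(Ky+Lz)|<\eta .$$

The column sent at the first of them then has a positive gain at all of them, contrary to (M). Thus $\alpha_n\to0$. The same argument with $(z_n,m_n)$ and $sL+uM$ gives $\beta_n\to0$.

THE FIRST ALTERNATIVE.

Along the calls which serve both directions, (1) gives

$$f_n-h_n\le\alpha_n+\beta_n+2\delta_n\to0 .$$

Since the gap never increases, it tends to zero along all calls.

THE SECOND ALTERNATIVE IMPLIES THE FIRST.

By b), it is enough that the direction changes infinitely often. Otherwise one master rests from some call onwards, and the subproblem of the other direction has a fixed feasible polyhedron. Infinitely many of the solutions sent then lie in the relative interior of the same face. At each of these calls the gain is constant on that face, because either the face is a vertex or the gain is maximal at a relative interior point. The first of these columns therefore has a positive gain at all these calls, contrary to (M). ∎

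### Correspondence with the original conditions

By (1), Kronsjö's conditions i) and ii) say that a solution is sought in a direction only if the best gain there exceeds the permitted inoptimality, and is used only if its own gain is positive. His condition iv) makes the two inoptimalities decrease to zero. Applied to both directions it gives (I), which asks this only at infinitely many calls.

His condition iii) and his second alternative prescribe a transfer when the working direction has no positive gain left. This is the scheme (II). At such a transfer b) holds automatically, since the direction being left is served by doing nothing. Condition b) therefore restricts only transfers made earlier than necessary.

Condition (M) holds whenever each master keeps its columns and, within a finite delay of receiving one, is solved optimally. Under (I) much less is needed. The proof may be confined to any infinite set of calls serving both directions, and the multipliers may be chosen so close that $|G_n-G_i|<\eta/2$. It is therefore enough that each column sent has a gain with upper limit at most zero along that set. No master need then ever be solved optimally.

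## 4. THE ACHIEVED SOLUTIONS AND EXACT TERMINATION

A feasible solution of 1-(1) or 1-(2) can be *rounded* to a vertex of no worse value by the usual procedure. Move within its smallest face, without worsening the objective, until a further constraint becomes tight, and repeat. Such a move exists because the optimum is finite and the variables are nonnegative.

**Theorem.** *Under the hypotheses of section 3, in a run which does not stop, the distances of the achieved solutions from the primal and dual optimal sets tend to zero. After finitely many calls, rounding always gives exactly optimal solutions.*

**Proof.** Write the achieved primal solution as a convex combination of the vertices of 1-(1) plus a nonnegative combination of its extreme directions. These are finite in number, and no direction has negative cost. Since $f_n\to f^0$, the weights of the nonoptimal vertices and of the directions of positive cost tend to zero. This gives the first assertion.

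Moreover, $f_n$ is eventually below the value of every nonoptimal vertex, and rounding must then give an optimal one. The dual is treated in the same way. ∎

If rounding is added to the stopping test, the process therefore ends after finitely many calls, with equal values certifying optimality.

## 5. CONCLUSIONS

Double decomposition converges because the gap is shared between two gains, and bounded multipliers do not allow the gains sent to stay large. The order of the iterations matters only through (M) and the serving of both directions. The appendix shows that neither proviso can simply be deleted, and that the unmodified process need not reach the exact optimum.

## APPENDIX. THREE NUMERICAL EXAMPLES

In examples 1 and 3 the variables $x$ and $v$ are absent. Put

$$\mathcal L=By+Cz+s(P-Ky-Lz)+u(Q-Dy-Mz),$$

with all variables ranging between zero and their bounds. Every function which is affine in $(y,z)$ and affine in $(s,u)$ has this form, up to a constant which shifts $f$ and $h$ alike.

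A primal column with least possible $b$ is represented by the affine function $\max_u\mathcal L$ of $s$. A dual column with least possible $q$ is represented by the affine function $\min_y\mathcal L$ of $z$. Dualizing 2-(1) shows that an optimally solved primal master chooses $s$ to maximize the least of its functions, with value $f$. Likewise the dual master chooses $z$ to minimize the greatest of its functions, with value $h$.

In these two examples all bounds on $z$ and $s$ are 2. Write $\zeta=z-1$ and $\sigma=s-1$, so that all components of $\zeta$ and $\sigma$ range over $[-1,1]$.

### 1. Exact solutions do not ensure finite termination

Consider

$$\operatorname{Min}\{-z_1+z_2\mid z_2\ge1,\ -z_1\ge-1\},$$

with both constraints in the primal master. The common subproblem only passes the reports on, and

$$\mathcal L=\zeta_1\sigma_2-\zeta_2\sigma_1 .$$

Take both first columns from $\zeta=\sigma=(1,0)$, and solve the masters optimally in any order.

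Every later $\zeta$ or $\sigma$ reported has a positive second component. To see this, suppose it is true so far. All functions of the primal master are then positive at $\sigma=(-1,\tau)$ for small $\tau>0$, so $f>0$. The first of these functions is $\sigma_2$, so the next report has $\sigma_2\ge f>0$. By antisymmetry, $h<0$ and the next $\zeta$ has $\zeta_2\ge-h>0$.

Thus $f>0>h$ for ever, and with $\varepsilon=0$ the process never stops. Simultaneous iterations, which satisfy (M) and (I), may for instance give

$$\zeta=\sigma=(-1,2^{-k}),\qquad f=-h=2^{-k}\qquad(k=0,1,2,\dots).$$

### 2. Condition (M) cannot be omitted

Consider

$$\operatorname{Min}\{x\mid x-y_k\ge0,\ k=0,1,2\},$$

with all three constraints in the primal master and all bounds equal to 3. The optimum is 0. The master minimizes $\max_k y_k$ over the convex hull of its columns, and the subproblem minimizes $sy$.

Read places modulo 3, let $e_n$ be the unit vector of place $n$, and put $\theta_k=1+2^{-k}$. Let $y^n$ have the entries $\theta_{2n},\theta_{2n+1},0$ in places $n,n+1,n+2$. Start with $s=e_2$. Optimal subproblem solutions give the primal column $y^0$ and the value $h=0$.

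When $y^n$ is its only basic column, the primal master reports $f=\theta_{2n}$ and $s=e_n$. Then $y^{n+1}$ is an optimal subproblem solution, since it vanishes in place $n$.

Let the master optimize over its own variables, its basic column and this new column. Along the segment from $y^n$ to $y^{n+1}$, the entry in place $n+1$ falls strictly to $\theta_{2n+2}$, which is the largest entry of $y^{n+1}$. The master therefore moves to $y^{n+1}$ alone.

Every call serves both directions exactly, the best dual gain being zero. Every master step is a strict improvement of the kind the original algorithm allows. Nevertheless $f\to1$.

### 3. Alternating between the directions does not suffice

Let $y,u\in[0,1]^2$ and $\zeta,\sigma\in[-1,1]^3$, and take

$$\mathcal L=\zeta_1\sigma_2-\zeta_2\sigma_1+\tfrac12\big[\zeta_3\sigma_3+(1-\sigma_3)y_1+(1+\sigma_3)y_2-(1-\zeta_3)u_1-(1+\zeta_3)u_2\big].$$

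If $\zeta_3=\sigma_3=1$ at a call, then $y=(1,0)$ is optimal; if both are $-1$, then $y=(0,1)$ is optimal. In either case the primal column is $\zeta_1\sigma_2-\zeta_2\sigma_1+\frac12$, as a function of $\sigma$. Likewise, if $\zeta_3=-\sigma_3=\pm1$, an optimal $u$ gives the dual column $\zeta_1\sigma_2-\zeta_2\sigma_1-\frac12$, as a function of $\zeta$.

Start from $\zeta=\sigma=(1,0,0)$. The first columns are $\sigma_2$ and $-\zeta_2$, and the masters may report $\zeta=\sigma=(-1,1,1)$ with $f=-h=1$.

Now alternate single primal and dual iterations, beginning with a primal one. Solve the subproblem optimally in the working direction only, and solve the masters optimally. Each master is indifferent to its third multiplier; let it reverse that sign at each of its iterations. The signs then agree at every primal call and differ at every dual call.

By induction, the reports have the form $\sigma=(-1,f,\pm1)$ and $\zeta=(-1,-h,\pm1)$. Only the first and the newest column of each master are binding, and the new values are, in turn,

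$$f_{\rm new}=\max_{\sigma_2}\min\left(\sigma_2,\ -\sigma_2-h+\tfrac12\right)=\tfrac12\left(\tfrac12-h\right),$$

$$h_{\rm new}=\min_{\zeta_2}\max\left(-\zeta_2,\ \zeta_2-f-\tfrac12\right)=-\tfrac12\left(\tfrac12+f\right).$$

Thus $f$ and $-h$ alternately take the values $\frac34,\frac58,\frac9{16},\dots$

Condition (M) and condition (II) a) hold. Every iteration is a strict improvement, so no compulsory transfer is missed. Nevertheless $f-h\to1$. Of the hypotheses in the second alternative, only (II) b) fails.
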